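# An unknown diagonal metric rules out the conjugate gradient rate in quadratic vector optimization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies quadratic vector optimization problems in which one diagonal metric reduces the condition numbers of all scalarized objectives to $\kappa$. If the metric is given, $O(\sqrt\kappa\log(1/\varepsilon))$ Jacobian evaluations produce an $\varepsilon$-efficient point that dominates the starting point. We prove that no randomized first-order method attains this rate in the worst case when the metric must be learned. For the Pareto order, with numbers of variables and objectives polynomial in $\kappa$, a fixed accuracy requires $\Omega(\kappa^{2/3}/\log\kappa)$ evaluations. For suitable polyhedral cones, of polynomial dimension but with exponentially many dual generators, it requires $\Omega(\kappa/\log\kappa)$ evaluations. The second bound is optimal up to logarithmic factors, since a randomized diagonal secant update needs $\widetilde O(\kappa)$ evaluations for every polyhedral cone. With $q$ dual generators, $\widetilde O(q\sqrt\kappa)$ evaluations also suffice, so the obstruction comes from the number of objectives. For the Pareto order with polynomially many objectives, the optimal exponent is shown to lie in $[2/3,1]$ but is not determined.

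**Keywords:** vector optimization; diagonal variable metric; conjugate gradient method; oracle complexity; lower bound

**Mathematics Subject Classification:** 65K05, 68Q17, 90C29, 90C60

## 1. Introduction

We consider the unconstrained vector optimization problem

$$\min_K F(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ and $K$ is a polyhedral ordering cone. Descent methods for (1.1) improve all objectives together, so their output dominates the starting point. The basic example is steepest descent [1].

Two devices are commonly used to speed it up. The first is memory, as in vector conjugate gradient methods [2]. The second is a metric shared by all objectives and learned from gradient differences [3]. Zhang, Gao and He [4] combine a three-term conjugate gradient direction with a regularized diagonal secant update, of the type studied in [5], along a fixed dual direction. They prove subsequential convergence and a conditional complexity bound, and they report gains from the metric in experiments.

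The aim of such a combination is to obtain both benefits. A good diagonal metric should reduce the condition number to some $\kappa$, and memory should reduce the work from $\kappa$ to $\sqrt\kappa$. We ask whether this is possible in the setting most favourable to conjugate gradients: the objectives are strongly convex quadratics, and a common good metric is guaranteed to exist.

If the metric is given, Nesterov's minimax scheme [6] attains the rate $\sqrt\kappa$ for any number of objectives. Finite termination is known when simultaneously conjugate directions are supplied [7]. Learning the metric has mainly been studied for one objective:

- Multidimensional backtracking [8] attains a rate of order $\sqrt n\,\kappa$.
- Jambulapati et al. [9] compute a nearly optimal diagonal preconditioner with $\widetilde O(\kappa^{3/2})$ matrix-vector products. They also show that the Jacobi preconditioner has condition number at most $\kappa^2$.
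- A secant diagonal followed by restarted acceleration is considered in [10].

For several objectives, Sampaio [11] transfers the scalar $\Omega(\sqrt\kappa)$ bound to span methods. We know of no earlier lower bound that charges a vector method for learning its metric.

The contributions are as follows. The class $\mathcal Q(\kappa)$ and the notion of an $\varepsilon$-solution are defined in Section 2.

(1) For large $\kappa$ and every integer $1\le r\le\kappa/32$, we construct a cone with $\kappa^{O(r)}$ dual generators for which every randomized method needs $\Omega((\kappa^2r)^{1/3}/\log\kappa)$ evaluations to find a $1/400$-solution on $\mathcal Q(\kappa)$. Both $n$ and $m$ are polynomial in $\kappa$ (Theorem 5.1).

(2) The case $r=1$ gives $\Omega(\kappa^{2/3}/\log\kappa)$ for ordinary multiobjective problems with polynomially many objectives. The largest $r$ gives $\Omega(\kappa/\log\kappa)$ (Corollary 5.2).

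(3) We give upper bounds $\widetilde O(\kappa)$ and $\widetilde O(q\sqrt\kappa)$, where $q$ is the number of dual generators (Theorems 3.1 and 3.2). They show that the bound $\kappa/\log\kappa$ is nearly sharp, and that the loss does not occur for a bounded number of objectives.

The lower bounds are the main results. The upper bounds combine known tools: diagonal estimation [12], convexity of the logarithmic condition number under scaling [13], a homotopy as in [9], and steepest descent in the maximum norm [14].

In the hard instance, the solution is spread along a random path in a known layered graph. A quadratic can be probed everywhere at once, so the difficulty is to force the path to be discovered sequentially. We hide its directions of low curvature among Gaussian vectors with the same covariance. We hide each direction of high curvature in one of many similar objectives.

The proof uses Gaussian conditioning as in [15–17], posterior tilts as in stochastic localization [18], and the rectangle and direct-sum arguments of information complexity [19]. The exponent $2/3$ arises from a chain measured in the maximum norm, as it does in [20].

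Section 2 fixes the model, and Section 3 gives the algorithms. Section 4 constructs the hard instance, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Cone order and problem class

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. Suppose that its dual cone is generated by a set $Z$ of $q$ vectors. Fix $e\in\operatorname{int}K$ and scale the generators so that $\langle\lambda,e\rangle=1$. Put $f_\lambda=\langle\lambda,F\rangle$. Then $F(x)\preceq_KF(z)$ means that $f_\lambda(x)\le f_\lambda(z)$ for all $\lambda\in Z$. For $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, and the $f_\lambda$ are the objectives themselves.

**Definition 2.1.** Let $\kappa\ge1$ and $0<m_L\le m_U$. A map $F$ belongs to $\mathcal Q(\kappa)$ if its components are polynomials of degree at most two and there is a diagonal matrix $D$ such that

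$$m_LI\preceq D\preceq m_UI,\qquad D\preceq A_\lambda:=\nabla^2f_\lambda\preceq\kappa D\quad(\lambda\in Z). \tag{2.1}$$

An algorithm knows $Z,\kappa,m_L,m_U$ and a starting point $x_0$, but not $D$. One *evaluation* returns $F(x)$ and $JF(x)$ at any chosen point. Algorithms may be randomized and use exact arithmetic. Only evaluations are counted. The symbol $\widetilde O$ hides powers of logarithms of the parameters.

### 2.2. Approximate efficiency

We use the merit function [21]

$$u(x)=\sup_z\min_{\lambda\in Z}\big(f_\lambda(x)-f_\lambda(z)\big),$$

which vanishes exactly at weakly efficient points. For $0<\varepsilon<1$, a point $x$ is an *$\varepsilon$-solution* if

$$F(x)\preceq_KF(x_0),\qquad u(x)\le\varepsilon u(x_0).$$

Every descent method satisfies the first condition. Without it, one could simply minimize a single $f_\lambda$.

The usual criticality function is

$$\theta(x;D)=\min_d\Big\{\max_{\lambda\in Z}\langle\lambda,JF(x)d\rangle+\tfrac12d^TDd\Big\}.$$

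By (2.1), $u(x)\le|\theta(x;D)|$. Our lower bounds therefore also apply to descent methods with the target $|\theta(x;D)|\le\varepsilon u(x_0)$.

**Lemma 2.1.** *Suppose that $U\succ0$ and $0<a\le b$ are known and that $aU\preceq A_\lambda\preceq bU$ for all $\lambda\in Z$. Then an $\varepsilon$-solution can be found with $O(\sqrt{b/a}\,\log(2/\varepsilon))$ evaluations.*

*Proof.* Let $\phi(x)=\max_\lambda(f_\lambda(x)-f_\lambda(x_0))$, so that $\min\phi=-u(x_0)$. In the variables $U^{1/2}x$, the function $\phi$ is a maximum of $a$-strongly convex functions with $b$-Lipschitz gradients. The constant-step minimax scheme [6, Section 2.3.3] uses one evaluation per iteration and satisfies

$$\phi(x_k)-\min\phi\le2\big(1-\sqrt{a/b}\big)^k\big(\phi(x_0)-\min\phi\big).$$

Once the right side is at most $\varepsilon u(x_0)$, we have $\phi(x_k)\le0$. For any $z$, choosing $\lambda$ to attain $\phi(z)$ gives $f_\lambda(x_k)-f_\lambda(z)\le\phi(x_k)-\min\phi$. This bounds $u(x_k)$. □

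### 2.3. Probabilistic tools

A GOE matrix of order $a$ is symmetric, with independent centred Gaussian entries of variance $1/a$ above the diagonal and $2/a$ on it. We use the following standard facts.

**(P1)** [22] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. A GOE matrix of order $a$ has norm at most $3$, except with probability $2e^{-a/4}$.

**(P2)** [15, 16] Suppose that adaptive products with a standard Gaussian matrix $G$ have revealed $\Pi G$ and $GQ$, for orthogonal projectors $\Pi$ and $Q$. Then $(I-\Pi)G(I-Q)$ is conditionally standard Gaussian on the complementary subspaces.

Similarly, let a GOE matrix $W$ of order $a$ be applied to adaptively chosen orthonormal vectors $v_1,v_2,\dots$. If $\Pi$ projects onto the span of $v_1,\dots,v_{t-1}$, then $(I-\Pi)Wv_t$ has conditional law $\mathcal N(0,(I-\Pi+v_tv_t^T)/a)$.

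**(P3)** The Donsker–Varadhan inequality states that $\mathbb E_{\mathbf P}f\le\mathrm{KL}(\mathbf P\|\mathbf P')+\log\mathbb E_{\mathbf P'}e^f$. In particular,

$$\mathbf P(E)\le\frac{\mathrm{KL}(\mathbf P\|\mathbf P')+1}{\log(1/\mathbf P'(E))}.$$

**(P4)** [23] Let $a$ be a bounded random vector, let $g$ be an independent standard Gaussian vector, and put $\zeta_t=\sqrt t\,a+g$. Then

$$\mathrm{KL}(\zeta_1\|g)=\frac12\int_0^1\mathbb E\big\|\mathbb E[a\mid\zeta_t]\big\|^2\,dt.$$

## 3. Algorithm description

A difference of two Jacobians gives the products $A_\lambda s$ for one vector $s$ and all $\lambda\in Z$. Both algorithms first learn a metric from such products and then apply Lemma 2.1. Throughout this section, $0<\delta\le1/2$.

### 3.1. A randomized diagonal secant update

**Algorithm 3.1.**

**Step 0.** Fix $\lambda^0\in Z$. Set $A=A_{\lambda^0}$, $U=m_UI$ and $R=\lceil\log_2(2m_U/m_L)\rceil$.

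**Step 1.** Draw $\lceil4\log(nR/\delta)\rceil$ batches, each containing $\lceil256\kappa\rceil$ independent uniform sign vectors $\xi$. For each vector, form the secant pair $s=U^{-1/2}\xi$, $y=As$.

**Step 2.** Halve every $U_{ii}$ for which more than half of the batch means of $s_iy_i$ are at most $3/8$.

**Step 3.** Perform Steps 1 and 2 a total of $R$ times. Then apply Lemma 2.1 with $a=1/(4\kappa)$ and $b=\kappa$.

Since $s_i^2=1/U_{ii}$, Step 2 compares $U_{ii}$ with the least-squares diagonal secant fit of each batch.

**Theorem 3.1.** *For every polyhedral ordering cone and every $F\in\mathcal Q(\kappa)$, Algorithm 3.1 returns an $\varepsilon$-solution with probability at least $1-\delta$. It uses*

$$O\big(\kappa R\log(nR/\delta)+\kappa\log(2/\varepsilon)\big)$$

*evaluations.*

*Proof.* Suppose that $U\succeq D$, and put $t=A_{ii}/U_{ii}$. The variable $s_iy_i$ has mean $t$. Since $AD^{-1}A\preceq\kappa A$, its variance is at most

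$$\sum_k\frac{A_{ik}^2}{U_{ii}U_{kk}}\le\frac{(AD^{-1}A)_{ii}}{U_{ii}}\le\kappa t.$$

If $t\ge1/2$ or $t\le1/4$, Chebyshev's inequality shows that a batch mean falls on the wrong side of $3/8$ with probability at most $1/8$. By Hoeffding's inequality and a union bound, all majority decisions in these two cases are correct with probability at least $1-\delta$.

On this event, an entry is halved only if $U_{ii}>2A_{ii}\ge2D_{ii}$, so $U\succeq D$ persists. It is halved whenever $U_{ii}\ge4\kappa D_{ii}$. After $R$ passes we have $D\preceq U\preceq4\kappa D$, and hence $U/(4\kappa)\preceq A_\lambda\preceq\kappa U$ for all $\lambda$. □

### 3.2. Few objectives

**Theorem 3.2.** *For $F\in\mathcal Q(\kappa)$ and a cone with $q$ dual generators, an $\varepsilon$-solution can be found with probability at least $1-\delta$ using $\widetilde O(q\sqrt\kappa)$ evaluations.*

*Proof.* Let $A$ be block diagonal with blocks $A_\lambda+tI$, where $t\ge0$. One product with $A$ costs $q$ evaluations. For $z\in\mathbb R^n$, let $E(z)$ be block diagonal with $q$ copies of $\operatorname{Diag}(e^z)$. Put $M=E(z)^{-1/2}AE(z)^{-1/2}$, and let $c(z)$ be its condition number. The metric $D+tI$ gives a point $z^*$ with $c(z^*)\le\kappa$.

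Take the least even integer $k\ge8\log(2qn)$ and define

$$\Psi(z)=\tfrac1k\log\operatorname{tr}M^k+\tfrac1k\log\operatorname{tr}M^{-k}.$$

Then $\log c\le\Psi\le\log c+1/4$.

*Convexity and smoothness.* For a diagonal matrix $H$, the function $\psi(\alpha)=\operatorname{tr}(e^{-\alpha H}M)^k$ satisfies

$$\psi'(0)=-k\operatorname{tr}(HM^k),\qquad\psi''(0)=k\sum_{l=0}^{k-1}\operatorname{tr}(HM^lHM^{k-l}).$$

In an eigenbasis of $M$, with eigenvalues $\mu_a$, each summand equals $\sum_{a,b}H_{ab}^2\mu_a^l\mu_b^{k-l}$. This is at least $\sum_aH_{aa}^2\mu_a^k$. By Young's inequality, it is at most $\operatorname{tr}(H^2M^k)$. The Cauchy–Schwarz inequality now gives $0\le(\log\psi)''(0)\le k^2\|H\|^2$. The same argument applies to $M^{-1}$. Thus $\Psi$ is convex, and

$$\Psi(z+h)\le\Psi(z)+\langle\nabla\Psi(z),h\rangle+k\|h\|_\infty^2. \tag{3.1}$$

The gradient is a difference of two probability vectors. They are the normalized diagonals of $M^{-k}$ and $M^k$, summed over the blocks.

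Suppose that $c(z)\le5\kappa$. Comparing the diagonal entries of $A$ with those of $E(z)$ and $E(z^*)$ shows that the entries of $z-z^*$ lie in an interval of length $2\log(5\kappa)$. The entries of $\nabla\Psi$ sum to zero, so

$$\Psi(z)-\Psi(z^*)\le\log(5\kappa)\,\|\nabla\Psi(z)\|_1. \tag{3.2}$$

*Gradient estimates.* Put $\zeta=1/(16\log(5\kappa))$. Averaging the squared entries of $M^{k/2}g$ over $\widetilde O(1)$ Gaussian vectors $g$ estimates every diagonal entry of $M^k$ within a factor $1\pm\zeta/20$, with high probability. The estimated trace also gives $\|M\|$ within a factor two.

The spectrum of $M$ therefore lies in a known interval with endpoint ratio $10\kappa$. On this interval, a Chebyshev polynomial of degree $O(\sqrt\kappa\log(k/\zeta))$ approximates the reciprocal within a factor $1\pm\zeta/(20k)$. Using it in place of $M^{-1}$ estimates the diagonal of $M^{-k}$. Hence $\widetilde O(\sqrt\kappa)$ products give a vector $\hat g$ with $\|\hat g-\nabla\Psi\|_1\le\zeta$.

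*One stage.* Start with $\Psi\le\log\kappa+3/2$, which implies $c\le5\kappa$. If $\|\hat g\|_1\le3\zeta$, stop. Then (3.2) gives $\Psi\le\log\kappa+1/2$. Otherwise subtract $(\zeta/k)\operatorname{sign}\hat g$ from $z$, which decreases $\Psi$ by at least $\zeta^2/k$ by (3.1). Stop in any case after $\lceil k/\zeta^2\rceil$ steps. Either way, the stage ends with $\Psi\le\log\kappa+1/2$.

*Homotopy.* Begin with $t=\kappa m_U$ and $z=0$, where $c\le2$. Halve $t$ after each stage until $t\le m_L$, and then run a final stage with $t=0$. Each change of $t$ at most doubles $c(z)$. The next stage therefore starts with $\Psi\le\log\kappa+\log2+3/4<\log\kappa+3/2$.

There are $\widetilde O(1)$ stages, and a union bound controls all the estimates. The final metric satisfies Lemma 2.1 with known $a,b$ and $b/a\le4\kappa$. □

## 4. The hard instance

Let $\kappa$ exceed a large absolute constant, and let $1\le r\le\kappa/32$ be an integer. Set

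$$\nu=\lfloor\kappa/32\rfloor,\qquad\mu=1/\nu,\qquad N=\lfloor(\nu^2r)^{1/3}\rfloor,\qquad\Delta=\nu/N,$$

$$\ell=\lceil4\log_2\nu\rceil,\qquad P=2^\ell,\qquad\eta=\nu^{-2},\qquad p=sP.$$

Then $r\le N\le\nu\le N^2$ and $N^3\le\nu^2r\le2N^3$.

The integer $s$ will be a sufficiently large fixed power of $\lceil\kappa\rceil$. We write $X\lesssim Y$ if $X\le(\kappa\log s)^{O(1)}Y$, with an absolute exponent. A quantity is *negligible* if it is $\lesssim s^{-c}$ for an absolute $c>0$.

### 4.1. Construction

**The graph.** A node vector $w\in\mathbb R^p$ is indexed by pairs $(i,v)$, where $i\in\{1,\dots,s\}$ is a *copy* and $v\in\{0,1\}^\ell$ is a word. Write $v\to v'$ if $v'$ is obtained from $v$ by deleting the first letter and appending a letter.

An edge vector $h\in\mathbb R^{4p}$ is indexed by triples $(i,v\to v',\varsigma)$ with $\varsigma=\pm1$. Define

$$B(w',w)(i,v\to v',\varsigma)=\tfrac12\big(w(i,v')-\varsigma\,w'(i,v)\big).$$

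The cross terms cancel on summing over $\varsigma$, so $\|B(w',w)\|^2=\|w'\|^2+\|w\|^2$.

The decision variable is $x=(h_1,\dots,h_N)\in\mathbb R^n$, where $n=4pN$. The starting point is $x_0=0$. Let $\mathcal L$ be the subspace of vectors with $h_j=B(w_{j-1},w_j)$ for some node vectors $w_0,\dots,w_N$, and let $\Pi_{\mathcal L}$ be its orthogonal projector.

**The hidden path.** Independently for each copy, choose a uniform word $v_{i0}$, uniform successors $v_{i0}\to v_{i1}\to\dots\to v_{iN}$, and independent uniform signs $\xi_{ij}$. Put

$$y_j(i,v)=\sqrt P\,\xi_{ij}\mathbf 1\{v=v_{ij}\},\qquad\hat y_j=y_j/\sqrt p,\qquad y=(y_0,\dots,y_N).$$

Each $\hat y_j$ is a unit vector.

In block $h_j$, call the coordinates $(i,\,v_{i,j-1}\to v_{ij},\,\xi_{i,j-1}\xi_{ij})$ *stiff*. Let $\Pi_H$ project onto the stiff coordinates, either in one block or in all blocks. Let $d_j\in\mathbb R^{4p}$ be the unit vector with entries $\xi_{ij}/\sqrt s$ on the stiff coordinates of block $j$ and zeros elsewhere. Direct substitution gives

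$$\langle d_j,B(w',w)\rangle=\tfrac12\big(\langle\hat y_j,w\rangle-\langle\hat y_{j-1},w'\rangle\big),\qquad\Pi_HB(\hat y_{j-1},\hat y_j)=0. \tag{4.1}$$

**The common curvature.** Let $G$ be an independent $(N+1)p\times s$ standard Gaussian matrix. With $c=\sqrt{1-\eta^2}$ and $\gamma=c/\eta$, put

$$V=G+\gamma\,ye_1^T,\qquad S=\operatorname{Diag}(\eta,1,\dots,1),\qquad Y=VS.$$

Thus the first column of $Y$ is a slightly noisy copy of $y$, and the other columns are Gaussian. Let $Y_j$ consist of the $p$ rows in layer $j$. Applying $B$ columnwise, define

$$X_j=B(Y_{j-1},Y_j)/\sqrt{2p},\qquad C_j=(1+2\mu)I-X_jX_j^T.$$

**The components.** Take independent GOE matrices $W_{j\iota}$ of order $4p$, for $1\le j\le N$ and $0\le\iota\le s^2$. Take independent uniform indices $\iota_j\in\{1,\dots,s^2\}$. Put $b=(B(\hat y_0,0),0,\dots,0)$ and $\Lambda=2\nu s\sqrt n$. The components of $F$ are

$$
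\begin{aligned}
f_0(x)&=-\langle b,x\rangle+\tfrac12\sum_{j=1}^Nh_j^T\big(C_j+\tfrac\mu{12}W_{j0}\big)h_j,\\
f_{j\iota}(x)&=\tfrac12h_j^T\big(\tfrac\mu{12}W_{j\iota}+\mathbf 1\{\iota=\iota_j\}\,\nu\,d_jd_j^T\big)h_j,&&1\le j\le N,\ 1\le\iota\le s^2,\\
g_a(x)&=\Lambda\,\big((I-\Pi_{\mathcal L})x\big)_a,&&1\le a\le n.
\end{aligned}
$$

**The cone.** Let $Z$ consist of the coefficient vectors of all sums

$$f_\lambda=f_0+\sum_{j\in\mathcal I}f_{j,\iota(j)}\pm g_a,\qquad|\mathcal I|\le r, \tag{4.2}$$

with arbitrary $\iota(j)$ and $a$. Let $K$ be the dual cone of $\operatorname{cone}(Z)$.

The set $Z$ spans $\mathbb R^m$, so $K$ is pointed. The unit vector $e$ of the component $f_0$ satisfies $\langle\lambda,e\rangle=1$ on $Z$, so it is interior to $K$. The cone does not depend on the random choices, and

$$m=1+Ns^2+n,\qquad q\le2n(Ns^2+1)^r.$$

### 4.2. Properties of the instance

Let $z\in\mathcal L$ be the vector with node vectors $w_j=(1-j/N)\hat y_j$.

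**Lemma 4.1.** *Except with negligible probability, $F\in\mathcal Q(\kappa)$ with $m_L=1/\kappa$ and $m_U=1$. Moreover, for every generator (4.2) and every $x$,*

$$x^TA_\lambda x\ge\mu\|x\|^2+\nu\sum_{j\in\mathcal I:\ \iota(j)=\iota_j}\langle d_j,h_j\rangle^2,\qquad z^TA_\lambda z\le7/\Delta. \tag{4.3}$$

*Proof.* Put $z_j=B(\hat y_{j-1},\hat y_j)/\sqrt2$, and apply (P1) conditionally on $y$. Except with negligible probability, every $W_{j\iota}$ has norm at most $3$, and

$$\|X_j^TX_j-I\|\le\mu/10,\qquad\|X_je_1-z_j\|\le\mu/10,\qquad\|\Pi_HX_j\|^2\le\mu/2. \tag{4.4}$$

To see this, note that the first column of $Y_j/\sqrt p$ is within $3\eta$ of $\hat y_j$. The other columns have singular values $1+O(P^{-1/2})$, and their product with $\hat y_j$ has norm $O(P^{-1/2})$. Also $\Pi_Hz_j=0$, while the last $s-1$ columns of $\Pi_HX_j$ form an $s\times(s-1)$ Gaussian matrix with entry variance $1/(4p)$. All three left sides in (4.4) are therefore $O(\nu^{-2})$.

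The first bound in (4.4) gives $C_j\succeq1.9\mu I$ and $\|(I-X_jX_j^T)h\|^2\le h^TC_jh$. Splitting $h=(I-X_jX_j^T)h+X_jX_j^Th$, we obtain

$$\|\Pi_Hh\|^2\le2h^TC_jh+1.1\mu\|h\|^2\le3h^TC_jh.$$

Each block of $A_\lambda$ contains at most two GOE terms, of total norm at most $\mu/2$. This proves the first inequality in (4.3). It also gives

$$A_\lambda\succeq\mu I,\qquad A_\lambda\succeq\tfrac15\Pi_H,\qquad A_\lambda\preceq2I+\nu\Pi_H.$$

Hence (2.1) holds when $D$ equals $1/16$ on the stiff coordinates and $\mu/2$ elsewhere.

For $h=B(\alpha'\hat y_{j-1},\alpha\hat y_j)$, the second bound in (4.4) yields

$$h^TC_jh\le2.3\mu\|h\|^2+\|h\|^2-\langle z_j,h\rangle^2=2.3\mu\|h\|^2+\tfrac12(\alpha-\alpha')^2.$$

Using $\|z\|^2\le2N$ and (4.1), we conclude that

$$z^TA_\lambda z\le\frac{5.6N}\nu+\frac1{2N}+\frac{\nu r}{4N^2}\le\frac7\Delta.\qquad\square$$

For any $x$, let $w_0,\dots,w_N$ be the node vectors of $\Pi_{\mathcal L}x$, and put $\alpha_j(x)=\langle\hat y_j,w_j\rangle$. The next lemma shows that an approximate solution must correlate with a long initial part of the path.

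**Lemma 4.2.** *On the event of Lemma 4.1, $u(0)\le19\Delta$. If $F(x)\preceq_KF(0)$, then $\|x\|\le2\nu$. If, in addition, $|\alpha_j(x)|\le10^{-5}$ for some $1\le j\le10^{-4}N$, then $u(x)\ge\Delta/20$.*

*Proof.* Suppose that $F(x)\preceq_KF(0)=0$, and put $\beta=\langle b,x\rangle$. Choosing the last term of (4.2) as large as possible gives, for every $\lambda$,

$$\tfrac12x^TA_\lambda x+\Lambda\|(I-\Pi_{\mathcal L})x\|_\infty\le\beta\le\|x\|.$$

Consequently $\|x\|^2\le2\nu\beta$, $\|x\|\le2\nu$ and $\|x-\Pi_{\mathcal L}x\|\le1/s$.

Apply (4.3) to the $r$ largest values of $\langle d_j,h_j\rangle^2$. This gives

$$\sum_{j=1}^N\langle d_j,h_j\rangle^2\le\frac Nr\cdot\frac{2\beta}\nu\le\frac{2\beta\Delta}N.$$

Telescoping (4.1) and using the Cauchy–Schwarz inequality, we obtain, for $1\le j\le N$,

$$\beta\le|\alpha_j(x)|+\sqrt{8\beta\Delta j/N}+3\sqrt N/s. \tag{4.5}$$

The last term is at most $10^{-5}$ for large $s$.

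Since $\sum_j\alpha_j(x)^2\le2\nu\beta$, some $j\ge1$ has $|\alpha_j(x)|\le\sqrt{2\beta\Delta}$. As $\Delta\ge1$, inequality (4.5) gives $\beta\le19\Delta$. Since $\min_\lambda(-f_\lambda(x))\le\beta$, it follows that $u(0)\le19\Delta$.

Under the additional hypothesis, (4.5) gives $\beta\le10^{-3}\Delta$. Put $d=(\Delta/7)z$. Every $g_a$ vanishes on $d$, and $d^TA_\lambda d\le\Delta/7$. Hence, for every $\lambda$,

$$f_\lambda(x)-f_\lambda(x+d)=\frac\Delta7-x^TA_\lambda d-\frac12d^TA_\lambda d\ge\frac\Delta{14}-\sqrt{\frac{2\beta\Delta}7}\ge\frac\Delta{20}.\qquad\square$$

## 5. Lower complexity bounds

We now show that each evaluation discovers only $O(\ell)$ layers of the path. Section 5.1 treats the matrices $C_j$, and Section 5.2 treats the components $f_{j\iota}$.

### 5.1. Probing the common curvature

Consider an observer who knows $y_0,\dots,y_J$ and the rows of $V$ in layers $0,\dots,J$. We call $J$ the *front*. The observer may advance the front according to a fixed schedule and may make $R\lesssim1$ *probes*.

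A probe is a unit vector $x$ supported in a single layer $j\ge J+\ell$ and orthogonal to all earlier probes. Its replies are $V^Tx$ and then $VS^2V^Tx=YY^Tx$.

Let $\Pi$ project onto the span of the probes and the disclosed layers. Let $Q$ project onto the span of the vectors $S^2V^Tx$ obtained so far, and put

$$\sigma=\gamma^2\|Qe_1\|^2.$$

If the first reply shows that the updated value of $\sigma$ would exceed $\bar\sigma=s^{-9/10}$, the experiment *halts*. The second reply is then withheld, and later probes return nothing. The front continues to follow its schedule.

The observer knows $\Pi V$ and $VQ$. By (P2), conditionally on $y$ and the past, the new observations have the following laws.

**(a)** The first reply adds
$$(I-Q)V^Tx=\gamma\langle x,y\rangle(I-Q)e_1+g,\qquad g\sim\mathcal N(0,I-Q).$$

**(b)** Let $v$ be the normalization of $(I-Q)S^2V^Tx$, and put $a=\gamma\langle e_1,v\rangle$. The second reply adds $(I-\Pi)Vv=(I-\Pi)(ay+g')$, where $g'\sim\mathcal N(0,I)$. It increases $\sigma$ by $a^2$. We give the observer the whole vector $ay+g'$, using independent noise on the range of $\Pi$.

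**(c)** Advancing to layer $j$ discloses $y_j$ and a Gaussian block whose law depends on $y$ only through $y_j$.

Let $M$ be the sum of the vectors $a(ay+g')$ from (b). For every admissible new probe $x$,

$$\langle x,M\rangle=\gamma\langle x,VQe_1\rangle. \tag{5.1}$$

We use a reference law in which observation (a) is replaced by a centred Gaussian vector with covariance

$$I-Q+\gamma^2p\,(I-Q)e_1e_1^T(I-Q).$$

This law does not involve $y$. Since $\langle x,y\rangle^2\le p$, the formula for the relative entropy of two Gaussian laws bounds the cost of one replacement by

$$\tfrac12\log(1+\gamma^2p)\lesssim1. \tag{5.2}$$

**Lemma 5.1.** *Suppose that the observer also receives $\lesssim1$ vectors of the form $a(y)+\mathcal N(0,I)$, where the functions $a$ are chosen adaptively and $\|a\|^2\le\Theta$. Let $\mathcal R$ be the record at a stage with front $J$. Then, for $j\ge J+2$,*

$$\mathbb E\sup_{\|v\|\le1}\mathbb E\big[\langle v,d_j\rangle^2\mid\mathcal R\big]\lesssim\frac{s^{1/10}+\Theta}s.$$

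*Proof.* Replace (a) by its reference law. Replace (b) and the additional vectors by pure noise. The total cost in relative entropy is at most a quantity $I$ with

$$I\lesssim1+\bar\sigma\|y\|^2+\Theta\lesssim s^{1/10}+\Theta.$$

After these replacements, the posterior of $y$ is its prior $\pi_J$ given $y_0,\dots,y_J$. By the chain rule, the expected relative entropy of the true posterior from $\pi_J$ is at most $I$.

Under $\pi_J$, the copies are independent. Flipping both $\xi_{i,j-1}$ and $\xi_{ij}$ preserves the stiff coordinate in block $j$ and negates the entry of $d_j$. Thus $\langle v,d_j\rangle$ is centred and sub-Gaussian with variance proxy $1/s$. In particular,

$$\mathbb E_{\pi_J}\exp\big(s\langle v,d_j\rangle^2/4\big)\le\sqrt2.$$

Applying (P3) to each posterior bounds the left side of the lemma by $4(I+1)/s$. □

The same estimate cannot prevent halting, because it would allow $\sigma$ to grow geometrically. The next proof uses a cancellation that occurs because the planted column and the Gaussian columns have the same covariance.

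**Lemma 5.2.** *Without the additional vectors, the halting probability is negligible.*

*Proof.* Consider a new probe $x$ before halting, and put $\omega=\|Qe_1\|^2=\sigma/\gamma^2$. By (a) and (5.1),

$$\langle e_1,V^Tx\rangle=\langle x,M\rangle/\gamma+\gamma(1-\omega)\langle x,y\rangle+\langle e_1,g\rangle.$$

Since $S^2=I-c^2e_1e_1^T$ and $\gamma=c/\eta$, substitution gives

$$(I-Q)S^2V^Tx=g+\big(c\eta E-c^2\langle e_1,g\rangle\big)(I-Q)e_1,\qquad E=(1+\sigma)\langle x,y\rangle-\langle x,M\rangle.$$

The inner product of this vector with $e_1$ is at most $|\langle e_1,g\rangle|+\eta|E|$ in absolute value. Its squared norm is at least a chi-square variable with $s-R-1$ degrees of freedom. Except with negligible probability, every probe therefore satisfies

$$a^2\le\frac2s\big(\gamma|\langle e_1,g\rangle|+|E|\big)^2,\qquad|\langle e_1,g\rangle|\le s^{1/40}. \tag{5.3}$$

It remains to bound $E$. Let $\mathbf P'$ be the law obtained by replacing only observations (a). By (5.2), its relative entropy cost is $\lesssim1$. Since $\|y\|$ is constant, the posterior under $\mathbf P'$ is

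$$\pi(dy)\propto e^{\langle M,y\rangle}\pi_J(dy).$$

This is a product measure over the copies. Let a superscript $(i)$ denote restriction to copy $i$, and put $L=\|y^{(i)}\|=\sqrt{(N+1)P}\lesssim1$.

*Fluctuation.* Hoeffding's inequality gives

$$\mathbf P'\Big(|\langle x,y\rangle-\mathbb E_\pi\langle x,y\rangle|>s^{1/40}\text{ for some probe}\Big)\le2R\exp\Big(-\frac{s^{1/20}}{2L^2}\Big).$$

By (P3), this event has negligible probability under the true law.

*Mean.* The probed layer satisfies $j\ge J+\ell$. Under $\pi_J$, the word $v_{ij}$ is therefore uniform, and $\xi_{ij}$ is an independent sign. Hence $y_j^{(i)}$ has mean zero and identity covariance, and it is uncorrelated with all other layers.

Let $\psi_i(t)$ be the mean of $\langle x^{(i)},y^{(i)}\rangle$ under the tilt by $tM^{(i)}$. Then $\psi_i(0)=0$ and $\psi_i'(0)=\langle x^{(i)},M^{(i)}\rangle$. The second derivative is a centred third moment, so

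$$|\psi_i''(t)|\le2L^3\|x^{(i)}\|\,\|M^{(i)}\|^2.$$

Taylor's formula and the Cauchy–Schwarz inequality yield

$$\big|\mathbb E_\pi\langle x,y\rangle-\langle x,M\rangle\big|\le L^3\Big(\sum_i\|M^{(i)}\|^4\Big)^{1/2}. \tag{5.4}$$

Under the true law, $M^{(i)}$ equals $\sigma y^{(i)}$ plus a martingale in dimension $L^2$. This martingale has Gaussian increments and total conditional variance at most $\bar\sigma$ per coordinate. Thus

$$\mathbb E\sum_i\|M^{(i)}\|^4\lesssim s\bar\sigma^2=s^{-4/5}.$$

By Markov's inequality, the right side of (5.4) is at most $1$ for all probes, except with negligible probability.

Finally, $\sigma|\langle x,y\rangle|\le\bar\sigma\sqrt p\le1$. Combining the three estimates gives $|E|\le s^{1/40}+2$. By (5.3), the sum of all proposed increments $a^2$ is $\lesssim s^{-19/20}$. This is less than $\bar\sigma$ for large $s$. □

### 5.2. Concealing the large curvatures

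Put

$$J_t=(\ell+1)t,\qquad\tau=s^{-2/5},\qquad\varrho=24\nu^2\sqrt p.$$

Let $T$ satisfy $J_{T+1}+1\le10^{-4}N$.

We define a game with $T+1$ rounds. The player knows $y_0$. In round $t$ it sends a *message* $(h_1,\dots,h_N)$. Each block has norm at most $1$, and its entries are multiples of $s^{-4}$. For $t\le T$, the player receives every $C_jh_j$ and the vectors

$$\zeta_{j\iota}=\mathcal N(0,I)+\mathbf 1\{\iota=\iota_j\}\,\varrho\,[\langle d_j,h_j\rangle]\,d_j,\qquad1\le j\le N,\quad1\le\iota\le s^2. \tag{5.5}$$

The noises are independent. The brackets denote clipping to $[-\tau,\tau]$ if $j>J_t$, and have no effect otherwise. A clipped shift has squared norm at most $\varrho^2\tau^2\lesssim s^{1/5}$.

For fixed $(j,\iota)$, the sequence of replies (5.5) is called a *stream*. Stream $(j,\iota_j)$ is the *planted* stream of block $j$.

The products $C_jh_j$ are computed through the experiment of Section 5.1. For $j>J_t$, write $B^Th_j=(w',w)$. Then

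$$X_jX_j^Th_j=\frac1{2p}B(Y_{j-1}a,Y_ja),\qquad a=Y_{j-1}^Tw'+Y_j^Tw.$$

This vector is determined by probes in layers $j-1$ and $j$, after orthonormalization against earlier probes. Once these probes have been made, the front advances from $J_{t-1}$ to $J_t$, which determines the remaining products. If the experiment halts, the player receives no further replies.

The player *wins* if the experiment halts, or if $|\langle d_j,h_j\rangle|>\tau$ in some round $t$ for some $j>J_t$.

**Lemma 5.3.** *The winning probability of any player is negligible.*

*Proof.* Let $t_j$ be the least $t\ge1$ with $j\le J_t+1$, or $T+1$ if this is smaller. Say that block $j$ is *deferred* if its streams are replaced by the following access. The player receives nothing from them until it has sent message $t_j$. It then receives the planted stream alone, including its past entries.

Let $\mathcal G_j$ be the game in which blocks $1,\dots,j-1$ are deferred. The original game is $\mathcal G_1$.

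*Step 1: the game $\mathcal G_{N+1}$.* Let the observer advance to $J_t+1$ instead of $J_t$ after round $t$. It can then generate all available streams itself. The next probes lie in layers at least $J_{t+1}=(J_t+1)+\ell$, so they remain admissible.

Lemma 5.2 bounds the halting probability. Lemma 5.1 with $\Theta=0$ gives $\mathbb E\langle d_j,h_j\rangle^2\lesssim s^{-9/10}$ in round $t$ whenever $j>J_t$. Since $\tau^2=s^{-4/5}$, Markov's inequality and a union bound show that winning has negligible probability.

*Step 2: comparison with pure noise.* Fix a player in $\mathcal G_j$, and stop just after message $t_j$. Let $\Sigma$ consist of $y_0$, the messages, and all replies so far except the streams of block $j$. Let $\Omega$ consist of $y$, $G$, and the indices and noises of the other blocks. Then $\Sigma$ is a function of $\Omega$ and the messages.

Let $\zeta$ be the planted stream so far, and let $a$ be its sequence of shifts. We compare two laws of $(\Omega,\Sigma,\iota,\zeta)$:

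- Under $\mathbf P$, the game is played as defined, and $\iota=\iota_j$.
- Under $\mathbf P^\circ$, the player sees pure noise in all streams of block $j$. Afterwards, $\iota$ is drawn uniformly and $\zeta$ is drawn from $\mathcal N(a,I)$.

Let $A_\iota(\Sigma,\zeta)$ be the probability that the player sends the messages in $\Sigma$ when it is fed the replies in $\Sigma$ and stream $\iota$ equals $\zeta$. This probability is taken over the player's own randomness and the other streams of block $j$, which are pure noise. Let $\bar A(\Sigma)$ be its average over a standard Gaussian $\zeta$.

Write $\varphi$ for the standard Gaussian density. Given $\Omega$ and $\iota$, the two laws have densities $\varphi(\zeta-a)A_\iota(\Sigma,\zeta)$ and $\varphi(\zeta-a)\bar A(\Sigma)$, respectively. Therefore

$$\frac{d\mathbf P}{d\mathbf P^\circ}=\rho(\Sigma,\iota,\zeta):=\frac{A_\iota(\Sigma,\zeta)}{\bar A(\Sigma)}. \tag{5.6}$$

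This ratio depends on $\Omega$ only through $\Sigma$.

Let $\mathbf Q$ be the law of $(\Sigma,\iota,\zeta)$ in which $\Sigma$ comes from the run with pure noise, $\iota$ is uniform, and $\zeta$ is an independent standard Gaussian vector. We make two estimates.

First, $\rho\,\mathbf Q$ is the joint law of $\Sigma$, $\iota$, and the noise stream $\iota$ actually shown in that run. The $s^2$ noise streams are independent of each other and of $\Omega$. The sum of their mutual informations with $\Sigma$ is therefore at most the entropy of the messages, which is at most $(T+1)n\log(2s^4+1)\lesssim s$. Pinsker's inequality gives

$$\mathbb E_{\mathbf Q}(1-\rho)_+\lesssim s^{-1/2}. \tag{5.7}$$

Second, we compare the law of $(\Sigma,\iota,\zeta)$ under $\mathbf P^\circ$ with $\mathbf Q$. They coincide if $t_j=1$. Otherwise, the front is $J_{t_j-1}\le j-2$, and $\Sigma$ can be computed from the probe record, clipped planted streams and independent randomness. Unclipped streams are generated from disclosed layers.

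Lemma 5.1 thus applies with $\Theta\lesssim s^{1/5}$, also after adding an observation $\zeta_t=\sqrt t\,a+\mathcal N(0,I)$ with $0\le t\le1$. Each block of $a$ is $d_j$ times a scalar of absolute value at most $\varrho\tau$. Hence

$$\mathbb E\big\|\mathbb E[a\mid\Sigma,\zeta_t]\big\|^2\le T\varrho^2\tau^2\;\mathbb E\sup_{\|v\|\le1}\mathbb E\big[\langle v,d_j\rangle^2\mid\Sigma,\zeta_t\big]\lesssim s^{-3/5}.$$

Apply (P4) conditionally on $\Sigma$, and then Pinsker's inequality. The total variation distance between the two laws of $(\Sigma,\iota,\zeta)$ is $\lesssim s^{-3/10}$.

Since $0\le(1-\rho)_+\le1$, this estimate, (5.6) and (5.7) give

$$\|\mathbf P-\mathbf P^\circ\|_{\mathrm{TV}}=\mathbb E_{\mathbf P^\circ}(1-\rho)_+\lesssim s^{-3/10}. \tag{5.8}$$

*Step 3: deferring block $j$.* Define a player in $\mathcal G_{j+1}$ as follows. It runs the given player with pure noise in block $j$ through message $t_j$. It then receives the planted stream $\zeta$ and draws a uniform index $\iota$.

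Next, it resamples the given player's randomness and the other streams of block $j$ from their conditional law under $\mathbf P$, given $(\Sigma,\iota,\zeta)$. By the factorization in Step 2, this law does not depend on $\Omega$. If $\rho=0$, it proceeds arbitrarily. It then continues the run, placing the planted stream in position $\iota$.

Winning depends only on $\Omega$ and the messages. By (5.8), the two winning probabilities differ by a negligible amount. Repeating this for $j=1,\dots,N$ reduces the lemma to Step 1. □

### 5.3. Main results

**Theorem 5.1.** *There are absolute constants $c_0,C_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and let $1\le r\le\kappa/32$ be an integer. There are dimensions $n,m\le\kappa^{C_0}$ and a polyhedral ordering cone $K\subset\mathbb R^m$ with at most $\kappa^{C_0r}$ dual generators such that every randomized algorithm making at most*

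$$c_0\,\frac{(\kappa^2r)^{1/3}}{\log\kappa}$$

*evaluations fails, with probability greater than $1/2$, to return a $1/400$-solution for some $F\in\mathcal Q(\kappa)$. One may take $x_0=0$, $m_L=1/\kappa$ and $m_U=1$.*

*Proof.* Let $T$ be the number of evaluations. For small $c_0$ and large $\kappa_0$, the index $j_0=J_{T+1}+1$ is at most $10^{-4}N$. Run the algorithm on the random instance of Section 4.

The linear terms are determined by $y_0$. An evaluation is therefore determined by products with the Hessians of the components, all of which are block diagonal. In each block, orthonormalize the successive query vectors, choosing an arbitrary new direction in case of linear dependence.

Let $H$ be a fixed symmetric matrix and $W$ a GOE matrix of order $4p$. By (P2), the product $(H+\frac\mu{12}W)h$ for a new orthonormal vector $h$ can be simulated exactly from

$$Hh+\frac\mu{12\sqrt{4p}}\,\mathcal N(0,I). \tag{5.9}$$

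Indeed, its components along earlier vectors follow from symmetry. For the remaining components, one projects (5.9) and adds independent noise along $h$.

For $H=\mathbf 1\{\iota=\iota_j\}\nu d_jd_j^T$, the vector (5.9) is a multiple of the unclipped reply (5.5). For $H=C_j$, it can be generated from $C_jh$.

Now round the entries of each $h$ toward zero to multiples of $s^{-4}$ before requesting these replies. This changes $h$ by at most $s^{-3}$. On the event (4.4), the means of the Gaussian replies change by $\lesssim s^{-5/2}$ standard deviations. The law of the run thus changes negligibly in total variation.

We have obtained a player for the game of Section 5.2. Clipping and halting affect its simulation only after it has won.

Let $x$ be the algorithm's output, and let $w_{j_0}$ be the corresponding node vector of $\Pi_{\mathcal L}x$. In the last round, the player sends the rounding of $B(0,w_{j_0})/\|w_{j_0}\|$ in block $j_0$ and zero in the other blocks. It sends zero if $w_{j_0}=0$. By Lemma 5.3 and (4.1), except with negligible probability,

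$$|\alpha_{j_0}(x)|\le2(\tau+s^{-3})\|x\|. \tag{5.10}$$

Choose $s$ to be a fixed power of $\lceil\kappa\rceil$ so large that (5.10) and the conclusions of Lemma 4.1 hold together with probability at least $3/4$. This choice gives the stated bounds on $n$, $m$ and $q$.

On that event, suppose that $F(x)\preceq_KF(0)$. Lemma 4.2 gives $\|x\|\le2\nu$, so (5.10) gives $|\alpha_{j_0}(x)|\le10^{-5}$. Applying the lemma again,

$$u(x)\ge\frac\Delta{20}>\frac{19\Delta}{400}\ge\frac{u(0)}{400}.$$

Thus $x$ is not a $1/400$-solution. Conditionally on $F\in\mathcal Q(\kappa)$, the success probability is at most $1/3$. The same bound holds for some fixed $F$ in the class. □

**Corollary 5.2.** *For large $\kappa$, consider finding a $1/400$-solution on $\mathcal Q(\kappa)$ with probability at least $1/2$, where $m_U/m_L=\kappa$.*

(1) *For the Pareto order, with suitable numbers of variables and objectives polynomial in $\kappa$, every algorithm needs $\Omega(\kappa^{2/3}/\log\kappa)$ evaluations in the worst case.*

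(2) *The worst-case complexity over polyhedral ordering cones is $\Omega(\kappa/\log\kappa)$ and $O(\kappa)$. The lower bound holds with $n$ and $m$ polynomial in $\kappa$. It also holds for the Pareto order with polynomial $n$ and $\exp(O(\kappa\log\kappa))$ objectives.*

*Proof.* Replace $F$ by $(f_\lambda)_{\lambda\in Z}$, ordered componentwise. This preserves (2.1), dominance and $u$. One evaluation of $F$ determines one evaluation of the new map. The lower bounds now follow by taking $r=1$ and $r=\lfloor\kappa/32\rfloor$ in Theorem 5.1. The upper bound is Lemma 2.1 with $U=I$, $a=m_L$ and $b=\kappa m_U$. □

**Remark 5.1.** For a quadratic map, evaluations at two points determine $F$ and $JF$ along the line through them. Theorem 5.1 therefore also bounds the number of iterations of every first-order line-search descent method, including those of [2–4]. It does not matter how the direction, the restarts, the metric or the step length are chosen. The learned metric need not be diagonal.

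**Remark 5.2.** The upper bound in Corollary 5.2(2) uses no learned metric. On that class, learning a metric gains at most a logarithmic factor in the worst case, whereas being given it reduces the cost to $O(\sqrt\kappa)$. For arbitrary $m_U/m_L\ge\kappa$, Theorems 3.1 and 5.1 match up to logarithmic factors.

## 6. Conclusions

For quadratic vector problems with a common good diagonal metric, the conjugate gradient rate can be attained up to logarithmic factors when the number of objectives is bounded. With polynomially many objectives it cannot be attained in the worst case, by any randomized first-order method that returns a point dominating the start. Over all polyhedral cones, the complexity at fixed accuracy is linear in $\kappa$ up to logarithmic factors.

These are worst-case results in high dimension, and they are compatible with the practical gains reported for diagonal metrics. Two questions remain open. One is the exact exponent for the Pareto order with polynomially many objectives, which lies between $2/3$ and $1$. The other is the smallest number of objectives at which the rate $\sqrt\kappa$ is lost.
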